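\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[hidelinks]{hyperref}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Natural}{\mathbb{N}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\Sep}{\mathrm{Sep}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\SO}{\mathrm{SO}}
\newtheorem{thm}{Theorem}

\begin{document}

\title{The Boundary of the Robustness that Architectures, Regularisers, and Priors Can Provide}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Boundary of Robustness under Regularisation}
\authorrunning{}
\institute{}
\maketitle

\begin{abstract}
We ask whether some architecture, regulariser, or prior can steer empirical risk minimisation towards stable classifiers when the loss vanishes on correctly classified points. We prove that in high dimension none can. Suppose that the classes lie on the unit sphere in $\Real^n$ and are concentrated, however far apart they may be. After training on $M$ examples, nearly all of some class is within $O(\sqrt{\ln M/n})$ of a misclassified input. This holds for most orientations of every such task, and for every orientation if the learning rule is equivariant. A constant stability radius thus requires exponentially many examples. For two Gaussian classes the exact threshold over all regularisers is $\sqrt{2\ln M/n}$, although two examples suffice to write down a stable hyperplane. We also obtain versions for adversarial training and for Bayesian networks with the cross-entropy loss.
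\end{abstract}

\section*{Notation}

The Euclidean inner product and norm on $\Real^n$ are written $(x,y)$ and $\|x\|$; $\mathbb{B}_n(r,y)$ is the closed ball of radius $r$ about $y$; $\mathbb{B}_n$ and $\mathbb{S}_{n-1}$ are the unit ball and sphere; $\SO(n)$ is the rotation group, with the operator-norm distance and the Haar probability measure; $\dist(A,B)$ is the infimum of distances between points of $A$ and points of $B$; $\mathcal{N}(y,\Sigma)$ is a Gaussian law and $\Phi$ is the standard normal distribution function; $P$ and $E$ stand for probability and expectation; $c$ and $C$ are positive absolute constants which may change between occurrences.

\section{Introduction}

A neural network usually has many sets of weights which fit a given training sample. Statistical learning chooses among them through an inductive bias, such as an architecture, a penalty, a description length, or a prior. This approach explains a great deal about accuracy on unseen data. It is much less clear what it can do for stability, since accurate networks routinely change their answers under tiny perturbations of the input \cite{szegedy}.

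The best-known general explanation of these instabilities is concentration of measure \cite{gilmer}, \cite{fawzi}, \cite{mahloujifar}, \cite{dohmatob}. If a classifier mislabels a fraction $\eta$ of a concentrated class in dimension $n$, then nearly all of that class lies within $O(\sqrt{\ln(1/\eta)/n})$ of an error. This argument needs errors to start from. It gives no conclusion on its own when the classes are far apart, as they are in standard image benchmarks \cite{yang}, because $\eta$ may then be zero and stable classifiers do exist.

Separated classes were studied in \cite{bhv} and \cite{boundaries}. The first of these works constructs distributions on which trained networks are unstable although a stable network, possibly of another architecture, exists. The second constructs distributions on which a stable and an unstable network of the same architecture both have zero loss, with arbitrarily close weights. Its authors suggest that empirical risk minimisation, even when regularised, may be unable in principle to tell such solutions apart. Their theorem leaves this open. It concerns special distributions, and it does not say which minimiser is returned, or whether a better regulariser would return the stable one.

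Here we settle the question for all regularisers and priors at once. Theorem~\ref{thm:main} shows that, after training on $M$ examples from concentrated classes, nearly a whole class is unstable at radius $O(\sqrt{\ln M/n})$. When the data consist of generically placed clusters, stable accuracy at this radius is essentially no better than that of a constant classifier. No assumption is made about depth, width, activation functions, or the distance between the classes. Theorem~\ref{thm:sharp} shows that the bound is sharp, including its leading constant for Gaussian classes, and that a trivial algorithm outside the framework is exponentially more efficient. Theorem~\ref{thm:bayes} treats the cross-entropy loss.

The reason is that a regulariser ranks the models before any data are seen. A stable solution of one task also fits the data of all nearby tasks. If two nearby tasks both receive stable solutions, then each solution must rank at least as high as the other, so the two coincide. In high dimension, an output which is locally constant on a noticeable set of tasks is a single model that fits almost all tasks. Such a model has learnt nothing from the data.

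Section~\ref{sec:prelim} describes the setting. Section~\ref{sec:main} states and interprets the results and compares them with earlier work, and Section~\ref{sec:conclusion} gives conclusions.

\section{Preliminaries, assumptions, and problem settings}\label{sec:prelim}

Let $\mathcal{Y}$ be a finite set of labels. A \emph{model family} is a collection of classifiers
\[
\phi_\theta:\Real^n\to\mathcal{Y}\cup\{\star\},\qquad \theta\in\Theta,
\]
where $\star$ is an optional abstention, which always counts as an error. The networks of any architecture, or of countably many architectures together, form a model family. Throughout, $n\ge3$, parameter spaces are Polish, and maps and families of measures are Borel. Sets defined by quantifying over a ball are then analytic or co-analytic, and hence universally measurable.

A \emph{task} $\mathcal{D}$ is a finite mixture of clusters, in which cluster $j$ has weight $p_j$, label $\ell_j$, and input distribution $\mu_j$. Every distribution on $\Real^n\times\mathcal{Y}$ has this form, with the classes as clusters. We write $p_*$ for the probability of the most likely label. The \emph{stable accuracy} of $\phi$ at radius $r$, on cluster $j$ and overall, is
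\[
\Acc_r^j(\phi)=\mu_j\{x \mid \phi\equiv\ell_j \text{ on } \mathbb{B}_n(r,x)\},\qquad
\Acc_r(\phi)=\sum_j p_j\Acc^j_r(\phi).
\]
It is always evaluated on the task used for training.

The training set $\mathcal{T}$ consists of $M$ independent examples $(x^i,\ell^i)$ from the task, and the empirical loss is
\[
\mathcal{L}(\mathcal{T},\theta)=\sum_{i=1}^M\mathcal{R}_i(\theta,x^i,\ell^i),\qquad \mathcal{R}_i\in[0,\infty].
\]
We say that the loss has \emph{reach} $a\ge0$ if
\begin{equation}\label{eq:reach}
\phi_\theta\equiv\ell \text{ on } \mathbb{B}_n(a,x)\quad\Longrightarrow\quad \mathcal{R}_i(\theta,x,\ell)=0.
\end{equation}
All the losses considered in \cite{boundaries} have reach $0$. Maximising or averaging such a loss over perturbations of norm at most $a$ produces a loss of reach $a$.

\begin{definition}\label{def:rule}
A \emph{learning rule} of reach $a$ uses a loss satisfying \eqref{eq:reach} and returns $\hat\phi=\phi_{\hat\theta}$ in one of two ways.
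\begin{itemize}
\item[a)] \emph{Minimisation.} Given a regulariser $\Psi:\Theta\to\Real$ and a total order on $\Theta$ for resolving ties, $\hat\theta$ is the first minimiser of $\mathcal{L}(\mathcal{T},\theta)+\Psi(\theta)$.
\item[b)] \emph{Sampling.} Given a prior probability measure $\pi$ on $\Theta$, $\hat\theta$ is drawn from the law proportional to $\exp(-\mathcal{L}(\mathcal{T},\theta))\,\pi(d\theta)$.
\end{itemize}
The model family, loss, regulariser, order, and prior may depend on $n$ and $M$. They may be random, provided that they are independent of the task and of $\mathcal{T}$.
\end{definition}

If there is no first minimiser with a finite value, or if the normalising constant is zero, the rule returns nothing. Negative assertions about $\hat\phi$ are counted as true in that case. Losses with values in $\{0,\infty\}$ give the ``simplest'' model which fits the data in a), and a typical such model in b). Ties have to be resolved in advance, since otherwise the choice $\Psi=0$ would admit every algorithm with zero training error.

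For $g\in\SO(n)$, let $g\mathcal{D}$ and $g\mathcal{T}$ be obtained by rotating all inputs by $g$. A rule is \emph{equivariant} if its output on $g\mathcal{T}$ has the law of $\hat\phi\circ g^{-1}$, where $\hat\phi$ is its output on $\mathcal{T}$. Sampling is equivariant, for example, if the loss depends only on the network's output and the label, and the first layer is fully connected with independent $\mathcal{N}(0,s^2)$ weights which are independent of the remaining parameters.

The geometry of a cluster enters through Gromov's \emph{separation distance} \cite{gromov},
\[
\Sep_\mu(\varepsilon,\eta)=\sup\{\dist(A,B)\mid \mu(A)\ge\varepsilon,\ \mu(B)\ge\eta\}.
\]
A probability measure $\mu$ on a metric space is \emph{$\sigma$-concentrated} if
\begin{equation}\label{eq:conc}
\Sep_\mu(\varepsilon,\eta)\le\sigma\sqrt{2\ln(1/\varepsilon)}+\sigma\sqrt{2\ln(1/\eta)}\quad\text{for all }\varepsilon,\eta\in(0,1].
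\end{equation}
This holds whenever $E e^{s(f-Ef)}\le e^{\sigma^2s^2/2}$ for all $1$-Lipschitz $f$ and real $s$, as one sees by applying both Chernoff bounds to $f=\dist(\cdot,A)$. By the logarithmic Sobolev inequalities for these measures, that estimate holds for $\mathcal{N}(y,\sigma^2I)$ \cite[Ch.~5]{ledoux}, and for $\SO(n)$ with $\sigma=2/\sqrt{n-2}$ \cite[Ch.~5]{meckes}. An $L$-Lipschitz image of a $\sigma$-concentrated measure is $L\sigma$-concentrated. In particular, the uniform measure on $\mathbb{S}_{n-1}$ is $2/\sqrt{n-2}$-concentrated.

Finally, we describe tasks whose clusters are placed generically. Let $\nu$ be a $\tau$-concentrated measure on a Polish metric space $(\mathcal{W},d)$, with $\tau>0$. Let $z$ be a latent random variable, and let $G(\omega,z)\in\Real^n$ be $1$-Lipschitz in $\omega\in\mathcal{W}$. Write $\mu_\omega$ for the law of $G(\omega,z)$. A \emph{generic task} has arbitrary fixed weights and labels, and clusters $\mu_j=\mu_{\omega_j}$ with the $\omega_j$ drawn independently from $\nu$. The simplest example is $G(\omega,z)=\omega+z$. Another is a conditional generative model with class embeddings $\omega_j$. The designer of the rule may know everything except the $\omega_j$.

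\section{Main results}\label{sec:main}

The first theorem applies to every rule of Definition~\ref{def:rule}. Probabilities are taken over the task, the training set, and the randomness of the rule.

\begin{thm}[Instability under every regulariser and prior]\label{thm:main}
Consider any model family and any learning rule of reach $a$. For $\varepsilon,\delta\in(0,1)$, and with $\tau$ as specified below, put
\begin{equation}\label{eq:parameters}
\eta=\frac{\delta}{16M},\qquad \rho=\tau\sqrt{8\ln(6/\delta)}.
\end{equation}
\begin{itemize}
\item[(i)] Let $\mathcal{D}$ be any task with inputs in $\mathbb{B}_n$ on which every predictor depending only on $\|x\|$ has error greater than $\delta/4$. Let $\tau=2/\sqrt{n-2}$, and train the rule on $g\mathcal{D}$, where $g$ is uniform in $\SO(n)$. With probability at least $1-\delta$,
\begin{equation}\label{eq:dark}
\Acc_{a+\rho}(\hat\phi)<1-\eta,
\end{equation}
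and there is a cluster $j$ such that
\begin{equation}\label{eq:cluster}
\Acc^j_r(\hat\phi)<\varepsilon\quad\text{for all } r>a+\rho+\Sep_{\mu_j}(\varepsilon,\eta).
\end{equation}
If the rule is equivariant, the same holds when it is trained on $\mathcal{D}$ itself.

\item[(ii)] Train the rule on a generic task with parameter $\tau$. With probability at least $1-\delta/\varepsilon$,
\[
\Acc_r(\hat\phi)\le p_*+2\varepsilon\quad\text{for all } r>a+\rho+\sup_\omega\Sep_{\mu_\omega}(\varepsilon,\eta).
\]

\item[(iii)] In the setting of (i), suppose that the clusters are $\sigma$-concentrated and that predictors depending only on $\|x\|$ have error at least $1/4$. Let $u>0$ and $r=a+\sigma\sqrt{2\ln(1/\varepsilon)}+u$. Run $N$ learning rules of reach $a$ on the task. The probability that at least one of them returns a classifier with $\Acc_r^j\ge\varepsilon$ for every $j$ is at most
\begin{equation}\label{eq:exponential}
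16MN\exp\left(-\frac{u^2}{2(\sigma+2\tau)^2}\right).
\end{equation}
\end{itemize}
\end{thm}

The next theorem shows that this boundary is attained, and that it belongs to the learning framework and not to the task. By the \emph{Gaussian task} we mean two equally likely classes $\mathcal{N}(\omega_\ell,I/n)$, $\ell\in\{0,1\}$, with $\omega_0,\omega_1$ independent and uniform on $\mathbb{S}_{n-1}$.

\begin{thm}[Exact location of the boundary]\label{thm:sharp}
\begin{itemize}
\item[(i)] Consider the Gaussian task, fix $\kappa\in(0,1)$, and let $n,M\to\infty$ with $\ln M=o(n)$. Put $r_*=\sqrt{2\ln M/n}$.
\begin{itemize}
\item[a)] For every sequence of learning rules of reach $0$, with probability $1-o(1)$,
\[
\Acc_{(1+\kappa)r_*}(\hat\phi)\le\tfrac12+o(1),\qquad 1-\Acc_0(\hat\phi)\ge M^{-1-o(1)}.
\]
\item[b)] A uniformly random hyperplane through the origin which fits $\mathcal{T}$ exists and satisfies, with probability $1-o(1)$,
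\[
\Acc_{(1-\kappa)r_*}(\hat\phi)=1-o(1),\qquad 1-\Acc_0(\hat\phi)\le M^{-1+o(1)}.
\]
\end{itemize}

\item[(ii)] Let $x_0,x_1$ be one example from each class of the Gaussian task. With probability at least $1-Ce^{-cn}$, the hyperplane through the origin with normal $x_1-x_0$ has $\Acc_{1/4}\ge1-e^{-n/50}$.

\item[(iii)] Let $\mu$ be any probability measure on $\Real^n$, let $\varepsilon,\delta\in(0,1)$ and $M\ge2\ln(1/\delta)$, and let $0\le r\le1/4$ satisfy
\[
r<\Sep_\mu\big(\varepsilon,\,2\ln(1/\delta)/M\big).
\]
There is a generic task in $\Real^{2n}$, with $\tau=2/\sqrt{n-2}$, whose two classes are equally likely isometric copies of $\mu$ and on which some learning rule of reach $0$ achieves $\Acc^0_r=1$ and $\Acc^1_r\ge\varepsilon$ with probability at least $1-\delta-e^{-n/8}$.
\end{itemize}
\end{thm}

The cross-entropy loss never vanishes, so it needs a separate statement. Consider networks with scores $tF_\theta(x)\in\Real^{\mathcal{Y}}$, where $t>0$ is an output scale. Let the prior be $\Pi=\pi(d\theta)q(t)\,dt$, where, for some $b>0$,
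\begin{equation}\label{eq:tail}
t\mapsto t^{b+1}q(t)\quad\text{is non-decreasing}.
\end{equation}
This holds for a half-Cauchy scale, and for the customary Gamma prior on the precision $t^{-2}$ of the output weights \cite{neal}. For $\gamma>0$, let $\phi^\gamma_{\theta,t}(x)$ be the label whose score exceeds all others by at least $\gamma$, or $\star$ if there is no such label.

\begin{thm}[Bayesian networks with the cross-entropy loss]\label{thm:bayes}
Let $\beta,\gamma>0$, and draw $(\theta,t)$ from the law proportional to
\[
\prod_{i=1}^M\big(\mathrm{softmax}(tF_\theta(x^i))_{\ell^i}\big)^\beta\;\Pi(d\theta,dt).
\]
For tasks as in Theorem~\ref{thm:main}(i), conclusions \eqref{eq:dark} and \eqref{eq:cluster} hold for $\phi^\gamma_{\theta,t}$, with $a=0$, with probability at least
\[
1-6\lambda^b\delta,\qquad\text{where }\lambda=\max\{1,\ \ln(\beta M|\mathcal{Y}|)/\gamma\}.
\]
If this sampling procedure is equivariant, no rotation of the task is needed.
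\end{thm}

All proofs are given in the Appendix.

\subsection{Interpretation of results}

As an example, take two equally likely classes distributed uniformly on the parts of $\mathbb{S}_{n-1}$ where the first coordinate equals $1/2$ and $-1/2$. They are at distance $1$, and a single neuron classifies them stably. Now take any network with a fully connected first layer and a centred Gaussian prior with one variance per layer. By statement (iii) of Theorem~\ref{thm:main}, for any fixed $r>0$ and large $n$, the expected proportion of zero-loss networks which are stable at radius $r$ on even one per cent of each class is at most $16Me^{-cnr^2}$. Stable minimisers are therefore exponentially rare until the sample is exponentially large. Selecting the most stable of $N$ architectures, regularisers, or random seeds improves the bound only as much as multiplying $M$ by $N$.

Statement (i) also applies to the distributions of \cite{boundaries} in which one class is uniform on the vertices of a cube inscribed in the sphere and the other is a single point. The bounded differences inequality gives $\Sep(\varepsilon,\eta)\le2(2\ln(1/\eta)/n)^{1/4}$ for the cube when $\eta\le\varepsilon$. A typical zero-loss network is thus unstable on nearly half of those data at radius $O((\ln M/n)^{1/4})$.

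Statement (ii) explains where the fraction one half comes from. Its proof shows that, apart from rare exceptions, the only stable clusters are those carrying the label which $\hat\phi$ assigns by default to an unseen cluster. With $K$ equally likely labels, a fraction of about $1-1/K$ of the data is misclassified or unstable.

Theorem~\ref{thm:sharp} exhibits an exponential gap. Two examples yield a constant stability radius and an exponentially small error. The best possible regulariser yields radius $(1+o(1))\sqrt{2\ln M/n}$ and error $M^{-1+o(1)}$. Statement (iii) of that theorem shows that the separation distance at mass of order $1/M$ is the right quantity for every shape of cluster, and that one class can indeed remain stable.

In Theorem~\ref{thm:bayes} one may take, say, $\gamma=n^{-10}$ and $\delta=\lambda^{-b}/600$. For fixed $b$, $\beta$, and $\mathcal{Y}$, and for $O(n^{-1/2})$-concentrated classes, perturbations of norm $O(\sqrt{\ln(Mn)/n})$ then reverse the decision, or reduce its score margin below $n^{-10}$, on nearly a whole class.

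\subsection{Discussion}

\subsubsection{Earlier results and methods}

Exponential sample bounds were proved in \cite{diochnos} for a setting in which the whole input distribution is concentrated, so that the classes are not well separated. The gap between standard and robust sample sizes in \cite{schmidt} is polynomial. The law of robustness \cite{bubeck} concerns models of limited size which fit label noise. Instability on separated data has been proved for two-layer ReLU networks trained by gradient flow \cite{vardi}, \cite{frei}, where the loss of radius is governed by the number of nearly orthogonal points or clusters. It is also known for untrained random networks \cite{montanari}, \cite{daniely}, \cite{mehalel}; the proof in \cite{daniely} uses isoperimetry on the rotation group. Theorem~\ref{thm:main} concerns trained models of any size, with clean labels, and it already gives a loss of order $\sqrt{n/\ln M}$ for two clusters.

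The new ingredient is Lemma~\ref{lem:rigidity}, which supplies the errors that concentration arguments have had to assume. Comparing two independent runs is the basic device of replicable learning \cite{impagliazzo}, whose connection with isoperimetry is developed in \cite{hopkins}. The last step, from a small mass of errors to a whole cluster, is the argument of \cite{gilmer}, \cite{mahloujifar}, \cite{dohmatob}. The representation of sampling as minimisation is from \cite{maddison}, and the volume estimate behind Theorem~\ref{thm:sharp}(i)b) follows \cite{herbrich}.

\subsubsection{Margins and regularisation}

Theorem~\ref{thm:main} covers the hinge loss with any regulariser, provided that $\phi_\theta$ is taken to abstain when the margin is below the hinge threshold. It then says that small perturbations cross this threshold. It does not say that they change the sign of the score, and this can be false: the maximum-margin hyperplane between two points is stable. Any further stability from such training must come from the width of the strip between the threshold and the decision boundary. Averages of many posterior samples, as in \cite{carbone}, are also outside Definition~\ref{def:rule}.

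\subsubsection{Adversarial training}

A loss of reach $a$ yields a stability radius of at most $a+O(\sqrt{\ln M/n})$ on concentrated data, whatever the regulariser. Stability is thus obtained up to the radius written into the loss and barely beyond it, even if the classes are much farther apart. A sharp fall in accuracy just past the training radius was reported, for a different norm and loss, in \cite{madry}.

\subsubsection{Dark data}

Inequality \eqref{eq:dark} needs no concentration of the classes. It shows that a set of unstable or misclassified inputs of mass at least $\delta/(16M)$ remains, and a set of that mass will usually be missed by a further $M$ examples. Hidden instabilities of this kind were obtained in \cite{boundaries} by adapting the distribution to a given network. Here the distribution is fixed first, and the learning rule produces them.

\section{Conclusion}\label{sec:conclusion}

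We have determined how much stability a preference among models, fixed before the data are seen, can add to what the loss demands. Up to a term of order $n^{-1/2}$, it is the separation distance of a cluster at mass of order $1/M$. For concentrated classes this is $O(\sqrt{\ln M/n})$, regardless of the architecture and of the distance between the classes. The limitation suggested in \cite{boundaries} is therefore a general property of regularised empirical risk minimisation. Methods which build the decision boundary directly from the geometry of the examples, such as the one-shot correctors of \cite{gorban}, are not subject to it.

It has been proposed that trained networks behave like typical zero-loss networks \cite{valle}, \cite{chiang}. To the extent that this is so, Theorem~\ref{thm:main} predicts their adversarial examples on concentrated data. We have not proved a statement about finite runs of gradient descent, and identifying the training dynamics which obey the same law remains open.

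\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:main}}

We use three lemmas. The first extracts an order from a learning rule. The second shows that a rule following an order almost never solves a whole neighbourhood of its task, unless its output solves nearly all tasks. The third spreads a small unstable mass over a cluster. Throughout, a classifier $\phi$ \emph{fails} at $(x,\ell)$ if it is not identically $\ell$ on $\mathbb{B}_n(a,x)$.

\begin{lemma}\label{lem:order}
a) Every sampling rule has the same output law, for every $\mathcal{T}$, as a minimisation rule of the same reach with random ingredients.

b) Fix the ingredients of a minimisation rule, and fix the examples $\mathcal{T}_0$ in some positions of the training set. There is a total order $\preceq$ on $\Theta$ with the following property. Whatever the remaining examples $\mathcal{T}_1$ are, if the rule returns $\hat\theta$ and $\phi_\theta$ fails at no point of $\mathcal{T}_1$, then $\hat\theta\preceq\theta$.
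\end{lemma}

\begin{proof}
a) Draw $\theta_1,\theta_2,\dots$ independently from $\pi$, and let $\Gamma_1<\Gamma_2<\cdots$ be the points of an independent Poisson process of unit rate. Use the model family $(\phi_{\theta_k})_{k\in\Natural}$, the given loss, and the regulariser $\Psi(k)=\ln\Gamma_k$. With $w(\theta)=\exp(-\mathcal{L}(\mathcal{T},\theta))$, this rule minimises $\Gamma_k/w(\theta_k)$.

The points $(\theta_k,\Gamma_k)$ form a Poisson process with intensity $\pi(d\theta)\,ds$. By the mapping theorem, the points $(\theta_k,\Gamma_k/w(\theta_k))$ with $w(\theta_k)>0$ form one with intensity $w(\theta)\pi(d\theta)\,ds$. Let $Z=\int w\,d\pi\le1$. If $Z>0$, there is almost surely a unique point with the least second coordinate, and its first coordinate has law $w\pi/Z$. If $Z=0$, both rules almost surely return nothing.

b) Put $\Psi'(\theta)=\Psi(\theta)+\mathcal{L}(\mathcal{T}_0,\theta)\in\Real\cup\{\infty\}$. Order $\Theta$ by the value of $\Psi'$, and then by the order used for ties. If $\phi_\theta$ fails nowhere on $\mathcal{T}_1$, then $\mathcal{L}(\mathcal{T}_1,\theta)=0$ by \eqref{eq:reach}, and so
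\[
\Psi'(\hat\theta)\le\Psi'(\hat\theta)+\mathcal{L}(\mathcal{T}_1,\hat\theta)\le\Psi'(\theta).
\]
If $\Psi'(\hat\theta)<\Psi'(\theta)$, we are done. Otherwise $\theta$ is also a minimiser, and $\hat\theta$ is the first one. \qed
\end{proof}

For the next lemma, let $\nu$ be $\tau$-concentrated on $(\mathcal{W},d)$ with $\tau>0$, and let $P_\omega$, $\omega\in\mathcal{W}$, be any family of distributions of examples. Put
\[
e_\omega(\phi)=P_\omega\{\phi\text{ fails}\},\qquad \bar e(\phi)=\int e_\omega(\phi)\,\nu(d\omega).
\]
With $\eta,\rho$ as in \eqref{eq:parameters}, call $\phi$ \emph{exceptional for $\omega$} if
\begin{equation}\label{eq:exceptional}
\bar e(\phi)>\delta/4\qquad\text{and}\qquad e_{\omega'}(\phi)\le\eta\ \text{ whenever } d(\omega,\omega')\le\rho.
\end{equation}

\begin{lemma}\label{lem:rigidity}
Draw $\omega$ from $\nu$. Run a learning rule on a training set made of a fixed part $\mathcal{T}_0$ and $m\le M$ independent examples from $P_\omega$. The probability that it returns a classifier which is exceptional for $\omega$ is at most $\delta$.
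\end{lemma}

\begin{proof}
By Lemma~\ref{lem:order}a) and conditioning, it suffices to treat a minimisation rule with fixed ingredients. Let $\preceq$ be the order from Lemma~\ref{lem:order}b); it does not depend on $\omega$. Let $s(\omega)$ be the conditional probability, given $\omega$, of an exceptional output, and put
\[
\mathcal{W}_0=\{\omega\mid s(\omega)\ge\delta/2\}.
\]
Since $\int s\,d\nu\le\delta/2+\nu(\mathcal{W}_0)$, it is enough to prove that $\nu(\mathcal{W}_0)\le\delta/2$.

\emph{Part 1: nearby runs agree.} Let $\omega,\omega'\in\mathcal{W}_0$ satisfy $d(\omega,\omega')\le\rho$. Run the rule with independent samples $\mathcal{T}_1\sim P_\omega^m$ and $\mathcal{T}_1'\sim P_{\omega'}^m$, and call the outputs $\hat\theta$ and $\hat\theta'$. Let $H$ and $H'$ be the independent events that they are exceptional for $\omega$ and $\omega'$, respectively.

Given any $\mathcal{T}_1$ in $H$, the classifier $\phi_{\hat\theta}$ fails somewhere on $\mathcal{T}_1'$ with probability at most $M\eta$, by \eqref{eq:exceptional}. The same holds with the runs exchanged. If neither output fails on the other's sample, then $\hat\theta\preceq\hat\theta'$ and $\hat\theta'\preceq\hat\theta$, so $\hat\theta=\hat\theta'$. Hence
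\begin{equation}\label{eq:collision}
P(\hat\theta\ne\hat\theta'\mid H\cap H')\le\frac{M\eta\,(s(\omega)+s(\omega'))}{s(\omega)s(\omega')}\le\frac{4M\eta}{\delta}=\frac14.
\end{equation}

Let $Q_\omega$ be the law of $\hat\theta$ given $H$. Taking $\omega'=\omega$ in \eqref{eq:collision} gives $\sum_\theta Q_\omega(\{\theta\})^2\ge3/4$. Thus $Q_\omega$ has a unique atom $\theta_\omega$ of mass at least $3/4$, and its classifier is exceptional for $\omega$. If $\theta_\omega\ne\theta_{\omega'}$, the left side of \eqref{eq:collision} is at least $9/16$, which is impossible. Therefore
\begin{equation}\label{eq:constant}
\theta_\omega=\theta_{\omega'}\quad\text{for all }\omega,\omega'\in\mathcal{W}_0\text{ with } d(\omega,\omega')\le\rho.
\end{equation}

\emph{Part 2: each output serves few tasks.} Put $\alpha=\delta/6$, so that $\rho=2\tau\sqrt{2\ln(1/\alpha)}$. By \eqref{eq:conc},
\begin{equation}\label{eq:close}
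\nu(A)>\alpha,\ \ \nu(B)>\alpha\quad\Longrightarrow\quad\dist(A,B)<\rho.
\end{equation}
Partition $\mathcal{W}_0$ into the non-empty sets $I_\theta=\{\omega\in\mathcal{W}_0\mid\theta_\omega=\theta\}$. Suppose that $\nu(I_\theta)>\alpha$. By \eqref{eq:exceptional}, the set $B=\{\omega'\mid e_{\omega'}(\phi_\theta)>\eta\}$ has no point within distance $\rho$ of a point of $I_\theta$. Then \eqref{eq:close} gives $\nu(B)\le\alpha$, and so
\[
\bar e(\phi_\theta)\le\eta+\alpha\le\delta/16+\delta/6<\delta/4.
\]
This contradicts \eqref{eq:exceptional}. Hence $\nu(I_\theta)\le\alpha$ for every $\theta$.

\emph{Part 3: all outputs together serve few tasks.} By \eqref{eq:constant}, points in different sets $I_\theta$ are more than $\rho$ apart. Since $\mathcal{W}$ is separable, there are countably many such sets. Suppose that $\nu(\mathcal{W}_0)>3\alpha$. Enumerate the sets, and let $A$ be the shortest initial union of measure greater than $\alpha$. By Part 2, $\nu(A)\le2\alpha$, so $\nu(\mathcal{W}_0\setminus A)>\alpha$. But $\dist(A,\mathcal{W}_0\setminus A)\ge\rho$, contradicting \eqref{eq:close}. Thus $\nu(\mathcal{W}_0)\le3\alpha=\delta/2$. \qed
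\end{proof}

\begin{lemma}\label{lem:spread}
If $\Acc^j_s(\phi)<1-\eta$, then $\Acc^j_r(\phi)<\varepsilon$ for all $r>s+\Sep_{\mu_j}(\varepsilon,\eta)$.
\end{lemma}

\begin{proof}
Let $A$ be the set of $x$ with $\phi\equiv\ell_j$ on $\mathbb{B}_n(r,x)$, and let $B$ be the set of $y$ with $\phi\not\equiv\ell_j$ on $\mathbb{B}_n(s,y)$. The triangle inequality gives $\dist(A,B)\ge r-s>\Sep_{\mu_j}(\varepsilon,\eta)$. As $\mu_j(B)>\eta$, we must have $\mu_j(A)<\varepsilon$. \qed
\end{proof}

\subsubsection{Proof of statement (i) of the theorem}

Apply Lemma~\ref{lem:rigidity} with $\mathcal{W}=\SO(n)$, $P_g=g\mathcal{D}$, and empty $\mathcal{T}_0$. If $(x,\ell)\sim\mathcal{D}$ and $g$ is uniform, then $(gx,\ell)$ has the law of $(\|x\|v,\ell)$, where $v$ is independent and uniform on $\mathbb{S}_{n-1}$. For each fixed $v$ and any classifier $\phi$, the predictor $x\mapsto\phi(\|x\|v)$ depends only on $\|x\|$. Since a misclassification is a failure, it follows that $\bar e(\phi)>\delta/4$ for every $\phi$.

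With probability at least $1-\delta$, the output $\hat\phi$ is not exceptional for $g$. There is then a rotation $g'$ within $\rho$ of $g$ such that $e_{g'}(\hat\phi)>\eta$. For $\|x\|\le1$ we have
\[
\mathbb{B}_n(a,g'x)\subset\mathbb{B}_n(a+\rho,gx),
\]
which gives \eqref{eq:dark}. Consequently $\Acc^j_{a+\rho}(\hat\phi)<1-\eta$ for some $j$. Rotations preserve separation distances, so Lemma~\ref{lem:spread} gives \eqref{eq:cluster}.

The stable accuracies of $\hat\phi$ on $g\mathcal{D}$ equal those of $\hat\phi\circ g$ on $\mathcal{D}$. For an equivariant rule, the law of $\hat\phi\circ g$ does not depend on $g$. The bound therefore holds for every $g$, including the identity.

\subsubsection{Proof of statement (ii) of the theorem}

Let $\bar\mu=\int\mu_\omega\,\nu(d\omega)$. Call $\ell$ the \emph{default label} of $\phi$ if $\bar\mu\{\phi=\ell\}>1/2$. A classifier has at most one default label.

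Fix a cluster $j$. Condition on the cluster memberships of all training examples, on $\omega_k$ for $k\ne j$, and on the examples from clusters other than $j$. Let these examples form $\mathcal{T}_0$. The parameter $\omega_j$ still has law $\nu$, and the remaining inputs are independent draws from $\mu_{\omega_j}$. Lemma~\ref{lem:rigidity} therefore applies, with $P_\omega$ the law of $(G(\omega,z),\ell_j)$. It shows that the event $H_j$ that $\hat\phi$ is exceptional for $\omega_j$ has probability at most $\delta$.

Suppose that $H_j$ does not occur and that $\ell_j$ is not the default label of $\hat\phi$. Then $\bar e(\hat\phi)\ge1/2>\delta/4$, and hence
\begin{equation}\label{eq:neighbour}
e_{\omega'}(\hat\phi)>\eta\quad\text{for some }\omega'\text{ with } d(\omega',\omega_j)\le\rho.
\end{equation}
Since $\|G(\omega',z)-G(\omega_j,z)\|\le\rho$ for all $z$, we obtain $\Acc^j_{a+\rho}(\hat\phi)<1-\eta$. By Lemma~\ref{lem:spread}, $\Acc_r^j(\hat\phi)<\varepsilon$ for every $r$ in the stated range.

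The clusters carrying the default label have total weight at most $p_*$. Therefore
\[
\Acc_r(\hat\phi)\le p_*+\varepsilon+\sum_jp_j\mathbf{1}_{H_j}.
\]
The last sum has expectation at most $\delta$. By Markov's inequality, it exceeds $\varepsilon$ with probability at most $\delta/\varepsilon$.

\subsubsection{Proof of statement (iii) of the theorem}

Put $\delta=16M\exp(-u^2/(2(\sigma+2\tau)^2))$. There is nothing to prove if $\delta\ge1$. Otherwise statement (i) applies, and $\sqrt{2\ln(1/\eta)}=u/(\sigma+2\tau)$. Using \eqref{eq:conc} and $6/\delta<1/\eta$, we find that, for every $j$,
\[
\rho+\Sep_{\mu_j}(\varepsilon,\eta)<\sigma\sqrt{2\ln(1/\varepsilon)}+(\sigma+2\tau)\sqrt{2\ln(1/\eta)}=r-a.
\]
Each rule thus succeeds on all clusters with probability at most $\delta$. A union bound gives \eqref{eq:exponential}. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

For $w\ne0$, let $\phi_w(x)$ be $1$ if $(w,x)\ge0$ and $0$ otherwise. On the Gaussian task,
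\begin{equation}\label{eq:hyperplane}
\Acc_r^\ell(\phi_w)=\Phi\big(\sqrt n\,(m_\ell-r)\big),\qquad m_\ell=(2\ell-1)\frac{(w,\omega_\ell)}{\|w\|}.
\end{equation}
We use the following standard bounds \cite{ledoux}. If $v$ is a fixed unit vector, $\omega$ is uniform on $\mathbb{S}_{n-1}$, $z\sim\mathcal{N}(0,I/n)$, and $s>0$, then each of the events $(v,\omega)\ge s$, $(v,z)\ge s$, and $\|z\|\ge1+s$ has probability at most $e^{-ns^2/2}$. We also use $\ln\Phi(-s)=-(1+o(1))s^2/2$ as $s\to\infty$.

\subsubsection{Proof of statement (i) of the theorem}

\emph{Part a).} The Gaussian task is generic, with $G(\omega,z)=\omega+z$ and $\tau=2/\sqrt{n-2}$, and its clusters are $n^{-1/2}$-concentrated. Take $\varepsilon=1/\ln M$ and $\delta=\varepsilon^2$. Then $\rho=o(r_*)$, and \eqref{eq:conc} gives $\Sep(\varepsilon,\eta)\le(1+o(1))r_*$. The first claim follows from Theorem~\ref{thm:main}(ii).

With probability at least $1-2\delta$, neither of the events $H_0,H_1$ from the proof of that statement occurs. At least one of the two labels is not the default, so \eqref{eq:neighbour} holds for some $j$. Here $a=0$, so the set $\{\hat\phi\ne j\}$ has measure greater than $\eta$ under $\mathcal{N}(\omega',I/n)$. By the Neyman--Pearson lemma, its measure under $\mathcal{N}(\omega_j,I/n)$ is at least
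\[
\Phi\big(\Phi^{-1}(\eta)-\sqrt n\rho\big)=\Phi\big(-(1+o(1))\sqrt{2\ln M}\big)=M^{-1-o(1)}.
\]
Class $j$ has weight $1/2$, which proves the second claim.

\emph{Part b).} The rule draws $w$ from $\pi=\mathcal{N}(0,I)$ conditioned on the set $V$ of vectors which classify $\mathcal{T}$ correctly. Let $v$ be the unit vector along $\omega_1-\omega_0$. If $|(\omega_0,\omega_1)|\le0.01$, then $(2\ell-1)(v,\omega_\ell)=\|\omega_1-\omega_0\|/2>0.7$ for both labels. Hence the event
\[
H=\{(2\ell^i-1)(v,x^i)\ge1/2\ \text{ and }\ \|x^i\|\le2\ \text{ for all } i\}
\]
has probability at least $1-CMe^{-cn}=1-o(1)$.

Suppose that $H$ holds. Put $s=\sqrt{32\ln(4M)}$, and let $w_\perp$ be the component of $w$ orthogonal to $v$. If $(w,v)\ge s$ and $|(w_\perp,x^i)|<s/2$ for all $i$, then $w\in V$. Under $\pi$ these two conditions are independent. The first has probability $\Phi(-s)\ge e^{-s^2}$, and the second has probability at least $1-2Me^{-s^2/32}=1/2$. Thus $\pi(V)\ge(4M)^{-32}/2$.

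Let $U$ be the set of $w$ whose error on the task exceeds $\xi=34\ln(4M)/M$. Given the task, each $w\in U$ belongs to $V$ with probability at most $e^{-\xi M}=(4M)^{-34}$. The probability that $H$ holds and the output lies in $U$ is therefore at most
\[
2(4M)^{32}\,E\,\pi(U\cap V)\le2(4M)^{-2}.
\]
So, with probability $1-o(1)$, the error is at most $\xi=M^{-1+o(1)}$. In that case $\Phi(-\sqrt n\,m_\ell)\le2\xi$, which gives $m_\ell\ge(1-o(1))r_*$ for both labels. The remaining claim follows from \eqref{eq:hyperplane}.

\subsubsection{Proof of statement (ii) of the theorem}

Write $x_\ell=\omega_\ell+z_\ell$ and $w=x_1-x_0$. With probability at least $1-Ce^{-cn}$, the product $(\omega_0,\omega_1)$ and the four products $(z_k,\omega_\ell)$ are at most $0.01$ in absolute value, and $\|z_1-z_0\|\le3/2$. Then
\[
(2\ell-1)(w,\omega_\ell)\ge0.97,\qquad \|w\|^2\le2.02+0.08+2.25=4.35,
\]
so $m_\ell\ge0.45$ for both labels. By \eqref{eq:hyperplane}, $\Acc_{1/4}(\phi_w)\ge\Phi(\sqrt n/5)\ge1-e^{-n/50}$.

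\subsubsection{Proof of statement (iii) of the theorem}

Let $z\sim\mu$, let $\nu$ be uniform on $\mathbb{S}_{n-1}$, and let $G(\omega,z)=[z;\omega]\in\Real^{2n}$ be the concatenation of $z$ and $\omega$. Choose Borel sets $A,B$ with $\mu(A)\ge\varepsilon$, $\mu(B)\ge2\ln(1/\delta)/M$, and $\dist(A,B)>r$. For $\theta\in\mathbb{S}_{n-1}$ define
\[
\phi_\theta([z;v])=
\begin{cases}
1&\text{if } z\in B\text{ and } v=\theta,\\
1&\text{if } z\notin B\text{ and }\|v-\theta\|\le1/2,\\
0&\text{otherwise.}
\end{cases}
\]
The rule minimises the number of training errors, with $\Psi=0$.

With probability at least $1-e^{-n/8}$ we have $\|\omega_0-\omega_1\|\ge1$. With probability at least $1-e^{-M\mu(B)/2}\ge1-\delta$, some training example has label $1$ and $z\in B$. When both events occur, $\theta=\omega_1$ is the only parameter with no training errors. A perturbation of norm at most $r$ moves $[z;\omega_1]$, $z\in A$, to a point $[z';v]$ with $z'\notin B$ and $\|v-\omega_1\|\le1/4$, where the output is $1$. It moves any $[z;\omega_0]$ to a point with $\|v-\omega_1\|\ge3/4$, where the output is $0$. \qed

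\subsection{Proof of Theorem \ref{thm:bayes}}

We work with the model family $\phi^\gamma_{\theta,t}$ and $a=0$. Let $U_g$ be the set of parameters $(\theta,t)$ whose classifiers are exceptional for $g$. The proof of Theorem~\ref{thm:main}(i) shows that \eqref{eq:dark} and \eqref{eq:cluster} hold for every parameter outside $U_g$. It remains to bound the expected posterior mass of $U_g$.

Let $V$ be the set of parameters whose score margin is at least $\gamma$ at every training example. Drawing from $\Pi$ conditioned on $V$ is a sampling rule of reach $0$ for this family. By Lemma~\ref{lem:rigidity}, with the convention $0/0=0$,
\begin{equation}\label{eq:hard}
E\,\frac{\Pi(U_g\cap V)}{\Pi(V)}\le\delta.
\end{equation}

Let $Z$ be the normalising constant of the cross-entropy posterior, and put $V_\lambda=\{(\theta,\lambda t)\mid(\theta,t)\in V\}$. On $V_\lambda$, every training margin is at least $\lambda\gamma\ge\ln(\beta M|\mathcal{Y}|)$. Each example then has cross-entropy at most $|\mathcal{Y}|e^{-\lambda\gamma}\le1/(\beta M)$, so the product in the statement of the theorem is at least $e^{-1}$. By \eqref{eq:tail}, $\lambda q(\lambda t)\ge\lambda^{-b}q(t)$. A change of variables gives
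\begin{equation}\label{eq:normaliser}
Z\ge e^{-1}\Pi(V_\lambda)\ge e^{-1}\lambda^{-b}\,\Pi(V).
\end{equation}

Fix $g$. If $\Pi(U_g)=0$, the posterior mass of $U_g$ is zero, so suppose that $\Pi(U_g)>0$. Each parameter in $U_g$ lies outside $V$ with probability at most $M\eta$. By Markov's inequality, $\Pi(U_g\cap V)\ge\Pi(U_g)/2$ except with probability at most $2M\eta=\delta/8$. When this inequality holds, \eqref{eq:normaliser} and the fact that the likelihood is at most $1$ bound the posterior mass of $U_g$ by
\[
\frac{\Pi(U_g)}{Z}\le2e\lambda^b\,\frac{\Pi(U_g\cap V)}{\Pi(V)}.
\]
By \eqref{eq:hard}, the expected posterior mass is at most $\delta/8+2e\lambda^b\delta\le6\lambda^b\delta$. The equivariant case follows as in the proof of Theorem~\ref{thm:main}(i). \qed

\end{document}
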